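\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\U}{\mathcal U}
\newcommand{\R}{\mathbb R}

\title{An exact penalty algorithm for optimal control of hybrid systems with sliding modes, without transversality or dwell time assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper deals with terminally constrained optimal control problems for hybrid systems with one switching surface, along which the state may slide. Pytlak and Suski proved global convergence of an exact penalty algorithm for such problems, assuming that the switchings of all admissible trajectories are transversal, bounded in number and uniformly separated. We remove these three assumptions. Our hypotheses are smoothness of the data, Filippov's uniqueness condition, a closed convex set of uniformly piecewise Lipschitz controls, and a constraint qualification. We show that a linear system with a relay approximates the control-to-state map uniformly, whatever the switching pattern. The algorithm based on this model solves quadratic subproblems with finitely many complementarity constraints to global optimality. Its penalty parameter stays bounded, and every accumulation point is feasible, has no first order descent direction and satisfies the weak maximum principle. If the data have Lipschitz derivatives and the tolerances are summable, an $\varepsilon$-stationary control is reached in $O(\varepsilon^{-2})$ iterations. We also prove that the original algorithm, with its convex subproblems, converges when its iterates stay in a compact set of controls without critical (for instance, grazing) contacts. An example shows that one grazing contact can make it fail.
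\end{abstract}

\section{Introduction}

A hybrid system combines continuous evolution with transitions between finitely many discrete states. We consider systems of the form
\[
x'=f_1(x,u)\ \text{ if } h(x)<0,\qquad x'=f_2(x,u)\ \text{ if } h(x)>0,
\]
where $x\in\R^n$ and $u\in U\subset\R^m$. Transitions are autonomous, the state does not jump, and there is a single switching surface $\Sigma=\{h=0\}$. When both fields point towards $\Sigma$ the state slides along it, and the motion is understood in the sense of Filippov (\cite{fil}).

Optimality conditions for hybrid systems go back to \cite{wit}. Maximum principles and algorithms for systems without sliding are given, for example, in \cite{sus}, \cite{sc}. Sliding modes were included by Pytlak and Suski (\cite{ps}), who adapted the exact penalty method of \cite{pv} (see also \cite{mp}). Their main theorem says that the penalty parameter stays bounded, that the descent function and the constraint violation tend to zero, and that accumulation points satisfy first order necessary conditions. Its hypotheses (H2)--(H3) require that, \emph{for every admissible control}, the switchings be uniformly transversal, bounded in number, and separated from each other and from the final time. Its hypothesis (CC) makes the set of controls finite dimensional.

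These requirements exclude common situations. If one admissible trajectory misses $\Sigma$ and another meets it, then some intermediate control produces a trajectory which only touches $\Sigma$, or reaches it exactly at the final time. The cost need not be differentiable at that control.

Two other approaches are available. The first smooths the right-hand side (\cite{sa}, \cite{wxas}); in \cite{wxas} the gradients of the smoothed problems are shown to converge along trajectories with finitely many transversal arrivals at $\Sigma$. The second transcribes the problem into a program with complementarity constraints (\cite{fesd}). Points without first order descent directions, called B-stationary, can be computed for such programs (\cite{kllm}, \cite{nl}, \cite{kwb}), but these guarantees concern a fixed finite dimensional program. We know of no earlier method with such a guarantee for the continuous time problem and arbitrary switching patterns.

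Theorem \ref{main} provides one. It has the three conclusions of the theorem of \cite{ps}, and for data with Lipschitz derivatives it adds an iteration bound. In place of (H2)--(H3) it assumes only Filippov's uniqueness condition, so grazing, degenerate exits from sliding and infinitely many switchings are allowed. The controls are uniformly piecewise Lipschitz and may form an infinite dimensional set. A constraint qualification is still needed, and, as in \cite{ps}, differential equations are assumed to be solved exactly. The price is a nonconvex direction finding subproblem, which splits into finitely many convex ones. Theorem \ref{convex} extends the convergence result for the unchanged algorithm of \cite{ps}, and Example \ref{ex} shows that this algorithm does not cover the general case.

The main new tool is the uniform approximation in Theorem \ref{approx}. Several other ingredients are borrowed. Keeping the nonsmooth relation in the subproblem while linearizing everything else is a known idea in finite dimensions (\cite{sch}, \cite{gri}, \cite{kllm}, \cite{nur}). The penalty update follows \cite{mp}, \cite{pv}, \cite{ps}. Our constraint qualification is a descent rate condition of the kind used in \cite{df}. The directional derivative of the scalar reflection map, which appears in Section \ref{secAdj}, is known from \cite{mm} and \cite{bk}.

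\section{Calculating the trajectory variations}

Let $T=[t_0,t_f]$ and fix a grid $t_0<t_1<\dots<t_N=t_f$. The intervals $[t_{j-1},t_j]$ are called \emph{cells}. Controls may jump at grid points. Functions which involve a control are considered cell by cell, with one-sided values at the ends.

For $\varepsilon\ge0$ let $H_\varepsilon(s)$ be $\{0\}$ if $s<-\varepsilon$, $[0,1]$ if $|s|\le\varepsilon$, and $\{1\}$ if $s>\varepsilon$. Put $H=H_0$ and $b=f_2-f_1$. Filippov solutions are the absolutely continuous solutions of
\begin{equation}\label{sys}
x'=f_1(x,u)+\alpha\, b(x,u),\qquad \alpha(t)\in H(h(x(t))),\qquad x(t_0)=x_0,
\end{equation}
with measurable $\alpha$. Writing $[e]_+=\max(e,0)$, define
\[
a_i=h_xf_i,\qquad a=a_1-a_2=-h_xb,\qquad \rho=[a_1]_++[-a_2]_+\ \ge a .
\]
During sliding $\alpha=a_1/a$, and $f_1+\alpha b$ is the Filippov field $f_F$. We make the following hypotheses.
\begin{description}
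\item[(A1)] The set $U$ is compact and convex. The fields $f_1,f_2$, and the cost and constraint functions of Section \ref{secOpt}, are of class $C^1$, and $h$ is of class $C^2$. Moreover, $|f_i(x,u)|\le K(1+|x|)$ on $\R^n\times U$.
\item[(A2)] The set $\U$ of admissible controls is nonempty, convex and closed in the supremum norm. Its elements take values in $U$ and are Lipschitz on each cell, with a common constant.
\item[(A3)] For every $u\in\U$ and every solution of \eqref{sys}, on every cell, $h(x(t))=0$ implies $\rho(x(t),u(t))>0$.
\end{description}
Here and below $K$ denotes constants which depend only on the problem data.

Hypothesis (A3) says that $a_1>0$ or $a_2<0$ on $\Sigma$. This is Filippov's condition for forward uniqueness (\cite{fil}), and it holds in each kind of transition and sliding considered in \cite{ps}. Hypothesis (CC) of \cite{ps} asks for a convex compact set with $\|u'-v'\|_\infty\le K\|u-v\|_\infty$, and it implies (A2). By the Arzel\`a--Ascoli theorem $\U$ is compact. By the standard theory of differential inclusions with convex values (\cite{fil}), solutions of \eqref{sys} exist on $T$, are uniformly bounded and Lipschitz, and the pairs $(u,x)$ form a compact set in the supremum norm.

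Along a solution we regard $b,a_1,a_2,a,\rho$ as functions of $t$, and we set
\[
s=h(x),\qquad A=(f_1)_x+\alpha b_x,\qquad B=(f_1)_u+\alpha b_u,\qquad C=h_x(x).
\]
For $d\in\U-u$ and $\tau\in(0,1]$, the effect of the perturbation $\tau d$ is modelled by the linear system with a relay
\begin{align}
y'&=Ay+\tau Bd+b\,(\beta-\alpha),\qquad y(t_0)=0,\label{mod}\\
\beta(t)&\in H_\varepsilon\big(s(t)+C(t)y(t)\big).\label{rel}
\end{align}
The same theory shows that it has solutions; we do not need them to be unique. Let $\|d\|_{1,2}^2=\|d\|_{L^2}^2+\|d'\|_{L^2}^2$, with the derivative taken on cells, and let $D_0<\infty$ be the diameter of $\U$ in this norm.

\begin{theorem}\label{approx}
Assume {\rm(A1)--(A3)}.
\begin{enumerate}
\item[i)] For $u\in\U$ the solution $(x^u,\alpha^u)$ of \eqref{sys} is unique, and for $u,v\in\U$
\[
\|x^v-x^u\|_\infty+\Big\|\int_{t_0}^{\cdot}(\alpha^v-\alpha^u)\Big\|_\infty\le K\|v-u\|_\infty .
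\]
\item[ii)] There is a nondecreasing function $\omega$, with $\omega(\tau)\to0$ as $\tau\to0$, such that for all $u\in\U$, $d\in\U-u$, $\tau\in(0,1]$, $\varepsilon\ge0$, and every solution of \eqref{mod}--\eqref{rel},
\begin{equation}\label{unif}
\|x^{u+\tau d}-x^u-y\|_\infty\le\tau\omega(\tau)+K\varepsilon .
\end{equation}
If the derivatives of $f_1,f_2$ are locally Lipschitz, then $\tau\omega(\tau)$ can be replaced by $K\tau^2\|d\|_{1,2}^2$.
\end{enumerate}
\end{theorem}

The proof is given in Appendix \ref{appA}. Estimate \eqref{unif} is uniform in $u$, although $x^u$ and $x^{u+\tau d}$ may have different switching patterns.

Put $X(u)=x^u(t_f)$. Proposition \ref{deriv} shows that under (A1)--(A3) the directional derivative
\[
DX(u;d)=\lim_{\tau\downarrow0}\frac{X(u+\tau d)-X(u)}{\tau}
\]
exists for all $u\in\U$ and $d\in\U-u$. It need not be linear in $d$.

The points of $Z=\{t\in T: s(t)=0\}$ are called \emph{contacts}. A contact is a \emph{crossing} if $a_1a_2>0$ there. At every other contact (A3) gives $a_1\ge0\ge a_2$ and $\rho=a>0$. A contact $t\in(t_{j-1},t_j]$ is \emph{critical} if $\alpha=0$ a.e., or $\alpha=1$ a.e., on a neighborhood of $t$ relative to that cell. Thus a critical contact is a touch which does not change the motion, or an arrival exactly at a grid point. There are none in the setting of \cite{ps}, where arrivals and exits are transversal and precede $t_f$, and transitions at grid points are left aside.

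Critical contacts are often unavoidable. Suppose that $x^u$ stays in $\{h<0\}$ and $x^v$ meets $\Sigma$. Take the first control on the segment from $u$ to $v$ whose trajectory meets $\Sigma$. By Theorem \ref{approx} i) it has $\alpha=0$ a.e., so its contacts are critical.

\section{Optimal control problem with sliding modes and piecewise Lipschitz controls}\label{secOpt}

The problem {\bf(P)} is to minimize $F_0(u)=\phi(X(u))$ over $u\in\U$ subject to
\[
g_i^1(X(u))=0,\ i\in E,\qquad g_j^2(X(u))\le0,\ j\in I,
\]
where $E$ and $I$ are finite. With all functions evaluated at $X(u)$, put, for $y\in\R^n$ and $c>0$,
\begin{gather*}
M(u;y)=\max\Big[0,\ \max_{i\in E}|g_i^1+(g_i^1)_xy|,\ \max_{j\in I}\big(g_j^2+(g_j^2)_xy\big)\Big],\qquad M(u)=M(u;0),\\
F_c(u)=F_0(u)+cM(u),\qquad \Phi_c(u;y)=\phi_xy+c\,[M(u;y)-M(u)].
\end{gather*}
The constraint violation $M$ and the exact penalty function $F_c$ are Lipschitz and directionally differentiable on $\U$, because $X$ is.

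Take a mesh $t_0=r_0<\dots<r_L=t_f$ of width at most $\Delta$. The direction finding subproblem ${\bf P}_{c,\tau}(u)$ is
\[
\min_{d\in\U-u,\ \beta_1,\dots,\beta_L}\ \Big[\tau^{-1}\Phi_c(u;y(t_f))+\tfrac12\|d\|_{1,2}^2\Big],
\]
where $y$ solves \eqref{mod} with $\beta=\beta_l$ on $(r_{l-1},r_l]$, subject to
\begin{equation}\label{disc}
\beta_l\in H(S(r_l)),\quad l=1,\dots,L,\qquad S=s+Cy .
\end{equation}
The function $y$ is affine in $(d,\beta)$. At each node, \eqref{disc} is a choice among three linear conditions: $\beta_l=0$, $S(r_l)\le0$; or $\beta_l=1$, $S(r_l)\ge0$; or $\beta_l\in[0,1]$, $S(r_l)=0$. Hence the subproblem splits into finitely many convex problems. If $\U$ is a polytope, it is a mixed integer quadratic program.

Every $d\in\U-u$ is feasible with some $\beta$. Indeed, \eqref{disc} says that $\beta_l$ is the projection of $\beta_l+S(r_l)$ onto $[0,1]$, and Brouwer's theorem applies. The minimum is attained, by compactness and lower semicontinuity. If it is negative, we denote it by $\sigma_{c,\tau}(u)$ and take a minimizing $d$ as the direction. Otherwise we set $\sigma_{c,\tau}(u)=0$ and $d=0$.

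The functions $S$ have a common Lipschitz constant, so \eqref{disc} implies \eqref{rel} with $\varepsilon=K\Delta$. After enlarging $\omega$ and $K$, Theorem \ref{approx} and Taylor's formula give
\begin{equation}\label{est}
|F_0(u+\tau d)-F_0(u)-\phi_xy(t_f)|+|M(u+\tau d)-M(u;y(t_f))|\le\tau\omega(\tau)+K\Delta
\end{equation}
at every feasible point of the subproblem.

\medskip\noindent{\bf Algorithm.} The parameters are $\gamma,\eta\in(0,1)$, $c^0>0$, $\kappa>1$, and tolerances $\delta_k\in(0,1]$ with $\delta_k\to0$.
\begin{enumerate}
\item Take $u_0\in\U$, and put $k=0$, $c=c^0$.
\item Fix a mesh of width at most $\Delta=\delta_k^2$, and put $\tau=1$.
\item Solve ${\bf P}_{c,\tau}(u_k)$. Multiply $c$ by $\kappa$ and solve again as long as the following test fails:
\begin{equation}\label{test}
\sigma_{c,\tau}(u_k)+M(u_k)/c\le\delta_k .
\end{equation}
\item If the direction $d$ satisfies
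\begin{equation}\label{arm}
F_c(u_k+\tau d)-F_c(u_k)\le\gamma\tau\sigma_{c,\tau}(u_k),
\end{equation}
accept $\tau$ and put $u_{k+1}=u_k+\tau d$. Otherwise reject $\tau$. After a rejection, if $\eta\tau\ge\delta_k$, replace $\tau$ by $\eta\tau$ and return to Step 3; if $\eta\tau<\delta_k$, put $u_{k+1}=u_k$.
\item Denote the current values of $c$, $\tau$, $\sigma_{c,\tau}(u_k)$ by $c_k,\tau_k,\sigma_k$. Replace $k$ by $k+1$ and return to Step 2.
\end{enumerate}

The constraint qualification is the following.
\begin{description}
\item[(A4)] There is $q>0$ such that for each $u\in\U$ with $M(u)>0$ some $d\in\U-u$ satisfies $DM(u;d)\le-q$.
\end{description}
In the setting of \cite{ps} it follows from the qualification (CQ) used there; see Proposition \ref{cq}. The optimality conditions for a control $\bar u$ are:
\begin{description}
\item[(NC)] $M(\bar u)=0$, and $\phi_xDX(\bar u;d)\ge0$ for every $d\in\U-\bar u$ such that
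\[
(g_i^1)_xDX(\bar u;d)=0,\ i\in E,\qquad (g_j^2)_xDX(\bar u;d)\le0,\ j\in I(\bar u),
\]
where $I(\bar u)=\{j\in I: g_j^2(X(\bar u))=0\}$.
\end{description}
When $X$ is differentiable, these give the conditions (NC) of \cite{ps}.

\begin{theorem}\label{main}
Assume {\rm(A1)--(A4)}. Each iteration of Algorithm ends after finitely many subproblems, and the following hold.
\begin{enumerate}
\item[i)] The sequence $\{c_k\}$ is bounded, hence eventually equal to a constant $c$.
\item[ii)] $\sigma_k\to0$ and $M(u_k)\to0$.
\item[iii)] The sequence $\{u_k\}$ has accumulation points in the supremum norm. Every such point $\bar u$ satisfies
\begin{equation}\label{stat}
M(\bar u)=0,\qquad DF_c(\bar u;d)\ge0\quad\text{for all } d\in\U-\bar u,
\end{equation}
and therefore {\rm(NC)}.
\item[iv)] Suppose also that the derivatives of $f_1,f_2,\phi,g_i^1,g_j^2$ are locally Lipschitz and that $\sum_k\delta_k<\infty$. Then there is $\bar\tau\in(0,1]$ such that the nonnegative function
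\[
\Theta(u)=\sup_{d\in\U-u}\Big[\frac{F_c(u)-F_c(u+\bar\tau d)}{\bar\tau}-\|d\|_{1,2}^2\Big]
\]
satisfies $\sum_k[\Theta(u_k)+M(u_k)]<\infty$. In particular, $\Theta(u_k)+M(u_k)\le\varepsilon^2$ for all but $O(\varepsilon^{-2})$ indices $k$.
\end{enumerate}
\end{theorem}

We call $u$ \emph{$\varepsilon$-stationary} if $\Theta(u)+M(u)\le\varepsilon^2$. This is a property of the original problem and does not involve the model. For $\varepsilon\le1$ it implies
\[
\frac{F_c(u+\bar\tau\varepsilon d)-F_c(u)}{\bar\tau\varepsilon}\ge-(1+D_0^2)\,\varepsilon\qquad\text{for all } d\in\U-u .
\]
Part iv) counts iterations; it does not bound the cost of a subproblem.

The theorem is proved in Appendix \ref{appC}. It rests on the following properties of Steps 3 and 4, which are proved in Appendix \ref{appB}.

\begin{proposition}\label{steps}
Assume {\rm(A1)--(A4)}. Let $u\in\U$, $0<\delta\le\tau\le1$ and $\Delta=\delta^2$.
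\begin{enumerate}
\item[(i)] There is $\bar c$, independent of $u,\tau,\delta$ and the mesh, such that $\sigma_{c,\tau}(u)+M(u)/c\le\delta$ for all $c\ge\bar c$.
\item[(ii)] If \eqref{arm} fails at $u$, then $(1-\gamma)|\sigma_{c,\tau}(u)|<\omega_c(\tau):=(1+c)(\omega(\tau)+K\tau)$.
\item[(iii)] For fixed $u$, $c$ and mesh, $\tau|\sigma_{c,\tau}(u)|$ is nondecreasing in $\tau$.
\end{enumerate}
\end{proposition}

\section{Optimality results for the penalty function}

We first turn the infinitesimal condition (A4) into a statement about finite steps.

\begin{lemma}\label{viol}
Assume {\rm(A1)--(A4)}. For all $u\in\U$ and $\theta\in[0,1]$ there is $d\in\U-u$ such that $M(u+\theta d)\le[M(u)-q\theta]_+$.
\end{lemma}

\begin{proof}
The function $\mu(\theta)=\min_{d\in\U-u}M(u+\theta d)$ is Lipschitz and nonincreasing. Suppose that $\theta<1$ and $\mu(\theta)=M(v)>0$, where $v=u+\theta d$. By (A4) there is $\hat v\in\U$ with $DM(v;\hat v-v)\le-q$. For small $\vartheta>0$, convexity gives
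\[
v+\vartheta(\hat v-v)-u=(1-\vartheta)\theta d+\vartheta(\hat v-u)\in(\theta+\vartheta)(\U-u).
\]
Hence $\mu(\theta+\vartheta)\le\mu(\theta)-q\vartheta+o(\vartheta)$. Thus $\mu'\le-q$ almost everywhere on $\{\mu>0\}$, and integration finishes the proof.
\end{proof}

It follows that the conditions reached by Algorithm are necessary for optimality.

\begin{theorem}\label{exact}
Assume {\rm(A1)--(A4)}. Let $\bar u$ be a local solution of {\bf(P)} in the supremum norm. Then for all large $c$ it is a local minimizer of $F_c$ on $\U$, and so it satisfies \eqref{stat}.
\end{theorem}

\begin{proof}
For $u$ near $\bar u$ we have $M(u)\le K\|u-\bar u\|_\infty\le q$. Lemma \ref{viol} with $\theta=M(u)/q$ gives a feasible $v$ with $\|v-u\|_\infty\le KM(u)$. This $v$ is near $\bar u$, so $F_0(\bar u)\le F_0(v)\le F_0(u)+KM(u)$.
\end{proof}

\section{Linearized and adjoint equations}\label{secAdj}

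Fix $u\in\U$. The substitution $(h,f_1,f_2,\alpha)\mapsto(-h,f_2,f_1,1-\alpha)$ leaves the system unchanged and exchanges $a_1$ with $-a_2$. We refer to it as the symmetry.

An interval $[t',t'']$ contained in a cell is a \emph{lower piece} if $s\le0$ on it and one of the following holds:
\begin{description}
\item[(F)] $s<0$ on $(t',t'')$; moreover, $a_1(t')<0$ if $t'\in Z$, and $a_1(t'')>0$ if $t''\in Z$;
\item[(R)] $a>0$ and $a_2<0$ on $[t',t'']$, and the interval contains no crossing.
\end{description}
\emph{Upper pieces} are defined by the symmetry. On a piece of type (F) the motion is free. On a piece of type (R) it is reflected at $\Sigma$, and there may be infinitely many switchings.

The horizon can be divided into finitely many pieces. Subintervals of pieces are pieces, so by compactness it suffices to find a piece on each side of each point $t$ of a cell. This is clear if $t\notin Z$. If $t\in Z$, we may assume by the symmetry that $a_2(t)<0$. Near $t$ the function $s$ then decreases wherever it is positive, so once nonpositive it stays nonpositive. Also, any crossing near $t$ has $a_1,a_2<0$, so $s$ is strictly decreasing around it. To the right of $t$ we therefore get a lower piece, of type (F) if $a_1(t)<0$ and of type (R) otherwise. To the left of $t$, either $s>0$, which gives an upper piece of type (F), or $s\le0$, which gives a lower piece of type (R). In particular, there are only finitely many crossings.

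On a lower piece we define an operator $\Gamma$ on continuous scalar functions $\psi$. For type (F), let
\begin{equation}\label{GF}
\Gamma\psi(t)=w^\circ:=\frac{[\psi(t')]_+}{\rho(t')}\quad(t'<t<t''),\qquad
\Gamma\psi(t'')=w^\circ+\frac{[\psi(t'')-a(t'')w^\circ]_+}{\rho(t'')},
\end{equation}
where each fraction is replaced by $0$ if the corresponding end point is not a contact. For type (R) and $t>t'$, let
\begin{equation}\label{GR}
\Gamma\psi(t)=\max\Big\{\frac{\psi(r)}{a(r)}:\ r\in Z\cap[t',t],\ \int_r^t\alpha=0\Big\},
\end{equation}
where the number $0$ is added to the set if $\int_{t'}^t\alpha=0$. On upper pieces, replace $[\,\cdot\,]_+$ by $\min(\cdot,0)$, $\max$ by $\min$, and $\alpha$ by $1-\alpha$.

The linearized equations are solved piece by piece, starting from $y(t_0)=0$:
\begin{equation}\label{lin}
z'=Az+(Ab-b')w+Bd,\qquad z(t')=y(t'),\qquad w=\Gamma(Cz),\qquad y=z+bw .
\end{equation}
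They have a unique solution by Picard iteration, since
\begin{equation}\label{causal}
|\Gamma\psi(t)-\Gamma\tilde\psi(t)|\le{\rm const}\cdot\max_{[t',t]}|\psi-\tilde\psi| .
\end{equation}

\begin{proposition}\label{deriv}
Assume {\rm(A1)--(A3)}. For all $u\in\U$ and $d\in\U-u$, the derivative $DX(u;d)$ exists and equals the value $y(t_f)$ given by \eqref{lin}.
\end{proposition}

The proof, which uses only Theorem \ref{approx} and Lemma \ref{stab}, is in Appendix \ref{appD}.

We now state the adjoint equations. Let $\xi$ be a row vector. An \emph{adjoint pair} for $\xi$ consists of a function $\lambda$ of bounded variation and a finite signed measure $\nu$ supported in $Z$ such that
\begin{align}
\lambda(t)&=-\xi^T+\int_t^{t_f}A^T\lambda\,dr+\int_{[t,t_f]}C^Td\nu,\qquad t\in T,\label{adj}\\
\nu(\{t\})&=b(t)^T\lambda(t^+)/\rho(t)\quad\text{at each noncritical contact interior to a cell.}\label{jump}
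\end{align}
At a crossing, \eqref{jump} is the usual jump condition. At the other noncritical contacts $\rho=a=-Cb$, and \eqref{jump} is equivalent to $b^T\lambda(t^-)=0$. Thus on a sliding arc with $0<\alpha<1$ we have $b^T\lambda=0$, so that $\lambda^TA=\lambda^T(f_F)_x$ and $\lambda^TB=\lambda^T(f_F)_u$. In \cite{ps} the normal component of the adjoint variable on such an arc is fixed instead by $h_x\lambda=0$.

\section{The weak maximum principle}

The next theorem covers all switching patterns in one statement. Under (A4) it applies to the accumulation points in Theorem \ref{main} and, by Theorem \ref{exact}, to local solutions of {\bf(P)}.

\begin{theorem}\label{wmp}
Assume {\rm(A1)--(A3)}, and let $\bar u$ satisfy \eqref{stat}. Let $\Xi$ be the set of vectors
\[
\xi=\phi_x+\sum_{i\in E}\mu_i^1(g_i^1)_x+\sum_{j\in I(\bar u)}\mu_j^2(g_j^2)_x,\qquad \mu_j^2\ge0,\quad \sum_i|\mu_i^1|+\sum_j\mu_j^2\le c .
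\]
Then some $\xi\in\Xi$ has an adjoint pair $(\lambda,\nu)$ along $\bar u$ such that
\begin{equation}\label{max}
\int_T\lambda^TBv\,dt\le\int_T\lambda^TB\bar u\,dt\qquad\text{for all } v\in\U .
\end{equation}
\end{theorem}

\begin{proof}
We have $DF_c(\bar u;d)=\bar\Phi(DX(\bar u;d))$, where $\bar\Phi(y)=\max_{\xi\in\Xi}\xi y$.

\emph{Stage 1: finitely many jumps.} We approximate \eqref{lin} by the equation $y'=Ay+Bd$ with finitely many jumps
\begin{equation}\label{fj}
y\mapsto y+b\,\vartheta(Cy)/\rho .
\end{equation}
On a lower piece of type (F), \eqref{lin} already has this form, with $\vartheta=[\,\cdot\,]_+$ at those end points which are contacts.

On a lower piece of type (R), let $\Omega\subset Z$ be the support of the measure $\alpha\,dt$ on the piece. Choose an increasing sequence of finite sets of contacts in the piece, each containing those end points of the piece which are contacts. Their union should contain dense subsets of $Z\cap[t',t'']$ and of $\Omega$, and all contacts which are end points of gaps of these two sets. At the points of the $l$th set apply \eqref{fj}, with $\vartheta(e)=e$ on $\Omega$ and $\vartheta(e)=[e]_+$ elsewhere.

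In the variables $z$, $w$, $\psi=Cz$, these jumps replace $w$ by $\psi/a$ and by $\max(w,\psi/a)$ respectively. Hence $w(t)$ is the maximum of $\psi/a$ over the selected contacts between the last selected point of $\Omega\cap[t',t]$ and $t$. If there is no such point of $\Omega$, the maximum is over all selected contacts in $[t',t]$ and includes $0$. As $l\to\infty$ this tends to \eqref{GR}, uniformly for $\psi$ in compact sets. The only possible exceptions are the points of $\Omega$ which are not limits of $\Omega$ from the left. There are countably many of them, and $t''$ is not one.

Treat upper pieces symmetrically, and denote the resulting terminal value by $Y_l(d)$. By the limit argument at the start of Appendix \ref{appD}, $Y_l\to DX(\bar u;\cdot)$ uniformly on the compact set $\U-\bar u$.

The linear jump $y\mapsto y+bCy/\rho$ multiplies $Cy$ by $1-a/\rho\ge0$, and it is the projection along $b$ onto $\ker C$ when $a=\rho$. Therefore, where a lower and an upper piece meet inside a cell, the two jumps made at that instant compose to the linear jump, and we replace them by it. Every crossing inside a cell is such a meeting point. Every other noncritical contact inside a cell is a meeting point or lies in one of the sets $\Omega$, since otherwise $\alpha$ would be a.e.\ $0$ or a.e.\ $1$ near it.

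Finally, replace each remaining nonlinear $\vartheta$ by a $C^1$ function with derivative in $[0,1]$, so close to it that the uniform convergence is preserved. Now $Y_l$ is differentiable.

\emph{Stage 2: dualization.} Let $d_l$ minimize $\bar\Phi(Y_l(d))+\|d\|_{L^2}^2$ over $\U-\bar u$. By \eqref{stat} and the uniform convergence, $d_l\to0$ in $L^2$. The first order condition at $d_l$ and the minimax theorem give $\xi_l\in\Xi$ with
\begin{equation}\label{foc}
\xi_lY_l'(d_l)(d-d_l)+2\langle d_l,d-d_l\rangle_{L^2}\ge0\qquad\text{for all } d\in\U-\bar u .
\end{equation}
The derivative $Y_l'(d_l)$ is given by the linear equation with jumps $y\mapsto y+\theta bCy/\rho$, where each jump has its own $\theta\in[0,1]$. Hence $\xi_lY_l'(d_l)d=-\int_T\lambda_l^TBd\,dt$, where $\lambda_l$ solves \eqref{adj} for $\xi_l$ and a measure $\nu_l$ to which each jump contributes the mass $\theta b^T\lambda_l^+/\rho$. Here $\lambda_l^+$ is the value just after the jump.

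\emph{Stage 3: passage to the limit.} Put $\chi_l=b^T\lambda_l$ and follow time backwards. Between jumps $|\chi_l'|\le K|\lambda_l|$. A jump which is not at a crossing replaces $\chi_l$ by $(1-\theta)\chi_l$. It therefore lowers $|\chi_l|$ by $a$ times the absolute value of its mass. So on a piece of type (R), with a constant independent of $l$,
\[
|\nu_l|\big((t,t'')\big)\le{\rm const}\cdot\Big(|\lambda_l(t''^-)|+\int_t^{t''}|\lambda_l|\,dr\Big).
\]
The number of jumps at the ends of pieces is bounded. By \eqref{adj} and Gronwall's inequality, $\lambda_l$ and the total variation of $\nu_l$ are bounded. By Helly's theorem, along a subsequence $\xi_l\to\xi$, $\nu_l\to\nu$ weakly$^*$ and $\lambda_l\to\lambda$ a.e., where \eqref{adj} holds. Then \eqref{foc} gives \eqref{max}.

A crossing inside a cell is isolated in $Z$ and has $\theta=1$, so \eqref{jump} passes to the limit there. Any other noncritical contact $t$ inside a cell is a limit of instants $r_l$ of linear jumps, and $\chi_l(r_l^-)=0$. There are no crossings near $t$, so $|\chi_l(r)|\le{\rm const}\cdot(r_l-r)$ for $r<r_l$ near $t$. In the limit $b^T\lambda(t^-)=0$, which is \eqref{jump}.
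\end{proof}

\section{Hybrid systems without critical contacts}

In the absence of critical contacts the relay can be dropped from the subproblem, even if there are infinitely many switchings or degenerate exits from sliding.

\begin{proposition}\label{strict}
Assume {\rm(A1)--(A3)}, and let $u\in\U$ have no critical contact. Then there is a linear map $J(u)$, bounded in the supremum norm, such that
\[
\frac{X(u_k+\tau_kd_k)-X(u_k)}{\tau_k}\to J(u)d
\]
whenever $u_k\in\U$, $d_k\in\U-u_k$, $u_k\to u$ and $d_k\to d$ uniformly, and $0<\tau_k\to0$.
\end{proposition}

The proof is in Appendix \ref{appE}. If the $u_k$ also have no critical contacts, then by taking $\tau_k$ small enough we obtain
\begin{equation}\label{Jc}
J(u_k)d_k\to J(u)d .
\end{equation}

In our notation the algorithm of \cite{ps} is as follows. The direction $\bar d$ minimizes the convex function $\Phi_c(u;J(u)d)+\frac12\|d\|_{L^2}^2$ over $\U-u$, and $\sigma_c(u)=\Phi_c(u;J(u)\bar d)$. The parameter $c$ is multiplied by $\kappa$ until $\sigma_c(u)+M(u)/c\le0$. The algorithm stops if $\sigma_c(u)=0$. Otherwise it moves to $u+\tau\bar d$, where $\tau$ is the largest power of $\eta$ in $(0,1]$ with $F_c(u+\tau\bar d)-F_c(u)\le\gamma\tau\sigma_c(u)$.

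\begin{theorem}\label{convex}
Assume {\rm(A1)--(A4)}, and let $\mathcal K\subset\U$ be a compact set of controls without critical contacts. An iteration of the algorithm of \cite{ps} is well defined at every point of $\mathcal K$. If all iterates lie in $\mathcal K$, then either the algorithm stops at a control which satisfies \eqref{stat}, or conclusions i)--iii) of Theorem \ref{main} hold with $\sigma_k=\sigma_{c_k}(u_k)$.
\end{theorem}

\begin{proof}
By Proposition \ref{strict}, \eqref{Jc} and compactness, estimate \eqref{est} holds for $u\in\mathcal K$ with $y(t_f)=\tau J(u)d$, $\Delta=0$ and a new function $\omega$. Moreover,
\begin{equation}\label{sg}
\sigma_c(u)\le\Phi_c(u;J(u)d)+\tfrac12\|d\|_{L^2}^2\qquad\text{for all } d\in\U-u .
\end{equation}
So the derivation of \eqref{pen} below, with $\tau=1$ and $\Delta=0$, gives $\sigma_c(u)\le-M(u)/c$ on $\mathcal K$ for all large $c$. This proves i).

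By convexity $\Phi_c(u;\tau J(u)\bar d)\le\tau\sigma_c(u)$. Hence a rejected $\tau$ satisfies $(1-\gamma)|\sigma_c(u)|<\omega_c(\tau)$, and the line search ends. It also follows that the accepted steps are bounded away from zero along any subsequence on which $|\sigma_k|$ is. Since $F_c$ is bounded below, $\tau_k\sigma_k\to0$. Thus $\sigma_k\to0$ and $M(u_k)\le c|\sigma_k|\to0$.

For $v\in\U$, $\theta\in(0,1]$ and large $k$, \eqref{sg} and \eqref{est} give
\[
\sigma_k\le F_c(u_k+\theta(v-u_k))-F_c(u_k)+\theta\omega_c(\theta)+\tfrac12\theta^2D_0^2 .
\]
Pass to the limit along a subsequence converging to $\bar u$, divide by $\theta$, and let $\theta\to0$. This gives \eqref{stat}. The same inequality covers the case of a finite stop.
\end{proof}

The qualification (CQ) of \cite{ps}, with directions taken from $\U-u$ as in the proofs there, reads as follows. For each $u\in\U$, the set of $d\in\U-u$ with $(g_j^2)_xJ(u)d<0$ for all $j\in I$ is nonempty. If $E\ne\emptyset$, its image under $d\mapsto\{(g_i^1)_xJ(u)d\}_{i\in E}$ has $0$ as an interior point.

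\begin{proposition}\label{cq}
Assume {\rm(A1)--(A3)}, and suppose that no control in $\U$ has a critical contact. Then {\rm(CQ)} implies {\rm(A4)}.
\end{proposition}

\begin{proof}
Otherwise there are controls $u_k\to u$ with $M(u_k)>0$ and $DM(u_k;d)\ge-1/k$ for all $d\in\U-u_k$. Apply the minimax theorem to those of the functions $\pm g_i^1$, $g_j^2$ which attain $M(u_k)$. Since $g_i^1$ and $-g_i^1$ cannot both attain it, we get multipliers with $\mu_j^2\ge0$ and $\sum_i|\mu_i^1|+\sum_j\mu_j^2=1$. By \eqref{Jc}, a limit point of these multipliers satisfies
\[
\Big(\sum_i\mu_i^1(g_i^1)_x+\sum_j\mu_j^2(g_j^2)_x\Big)J(u)d\ge0\qquad\text{for all } d\in\U-u .
\]
A direction in (CQ) with image $0$ shows that $\mu^2=0$. The interior point condition then gives $\mu^1=0$, a contradiction.
\end{proof}

So the case $\mathcal K=\U$ of Theorem \ref{convex} covers the setting of \cite{ps}. The restriction on contacts cannot be dropped from Theorem \ref{convex}.

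\begin{example}\label{ex}
Let $T=[0,2]$ be a single cell, and let $\U$ consist of the constant controls with values in $[-\frac12,\frac12]$. There are no terminal constraints. Given $\gamma\in(0,1)$, put $e=1-\gamma$ and
\begin{gather*}
x_0=(0,-1,0,0),\qquad h(x)=x_2,\qquad \phi(x)=ex_4-x_3,\\
f_1=\big(1,\ 2(1+u)(1-x_1),\ 0,\ u^2/4\big),\qquad f_2=f_1+(0,-4,4,0).
\end{gather*}
Since $\rho\ge a=4$, hypotheses (A1)--(A4) hold. Along trajectories $a_2\le-1$, so $x_2\le0$. Also $x_2+x_3=-1+(1+u)(2t-t^2)$, which has the maximum $u$, and $x_3$ grows only when $x_2=0$. Hence $x_3(2)=[u]_+$ and
\[
F_0(u)=\tfrac12eu^2-[u]_+ .
\]
The only control which satisfies (NC) is $u=\frac12$. By Theorem \ref{main}, Algorithm converges to it from every starting point.

At $u<0$ the algorithm of \cite{ps} computes $\bar d=-eu/2$ and $\sigma_c(u)=-e^2u^2/2$. The full step changes the cost by $(1-e/4)\sigma_c(u)\le\gamma\sigma_c(u)$, so it is accepted. From any $u_0<0$ the iterates are therefore $u_k=(1-e/2)^ku_0$, and none of their trajectories meets $\Sigma$. The limit $\bar u=0$ has one grazing contact, at $t=1$, and $DF_0(0;d)=-d<0$ for $d>0$.

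This limit satisfies the conclusion of Theorem \ref{wmp}, with $\nu=0$. Thus at critical contacts \eqref{stat} is strictly stronger than the weak maximum principle.
\end{example}

\section{Conclusions}

For systems with one switching surface, an exact penalty method can be made globally convergent under (A1)--(A4), with no hypothesis on the number, spacing or transversality of the switchings. It suffices to keep the relay in the linearized system. Away from critical contacts the convex subproblems of \cite{ps} are enough. We have not treated intersecting switching surfaces, merely measurable controls, errors of numerical integration, or the cost of solving the subproblems.

\appendix

\section{Proof of Theorem \ref{approx}}\label{appA}

Until uniqueness is proved, $(x,\alpha)$ is any solution of \eqref{sys} for $u$. The functions $s,a_1,a_2,a,b,C$ are bounded and Lipschitz on cells, with constants independent of $(u,x)$. By (A3) and compactness there is $a_*>0$, also independent of $(u,x)$, such that $\max(a_1,-a_2)\ge6a_*$ whenever $|s|\le2a_*$.

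Fix a finite subdivision of the cells into intervals on which $s,a_1,a_2,a$ vary by at most $a_*$, for all $(u,x)$. Throughout each interval one of the following holds:
\[
{\rm(I)}\ \ |s|\ge a_*;\qquad {\rm(II)}\ \ a\ge a_*;\qquad {\rm(III)}\ \ a_1,a_2\ge2a_*,\ \text{ or }\ a_1,a_2\le-2a_* .
\]
Indeed, if (I) fails, then at some point of the interval $a_1\ge6a_*$, up to the symmetry. If $a\ge2a_*$ at that point we get (II). Otherwise $a_2\ge4a_*$ there, and we get (III).

\begin{lemma}\label{stab}
There are $\delta_*>0$ and $K$ with the following property. Let $0\le\varepsilon\le\delta_*$, and let $(y_i,\beta_i)$, $i=1,2$, solve
\begin{equation}\label{pert}
y_i'=Ay_i+b(\beta_i-\alpha)+p_i,\qquad y_i(t_0)=0,\qquad \beta_i\in H_\varepsilon(s+Cy_i)
\end{equation}
on $[t_0,t^*]$, with $|y_i|,|p_i|\le\delta_*$. Then, with norms taken on $[t_0,t^*]$,
\[
\|y_1-y_2\|_\infty+\Big\|\int_{t_0}^\cdot(\beta_1-\beta_2)\Big\|_\infty\le K\Big(\Big\|\int_{t_0}^\cdot(p_1-p_2)\Big\|_\infty+\varepsilon\Big).
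\]
\end{lemma}

\begin{proof}
Put $S_i=s+Cy_i$. Since $s'=a_1-a\alpha$ and $Cb=-a$,
\begin{equation}\label{Sp}
S_i'=(1-\beta_i)a_1+\beta_ia_2+e_i,\qquad e_i=(C'+CA)y_i+Cp_i .
\end{equation}
Choose $\delta_*$ so small that $|e_i|\le a_*$ and $|Cy_i|+\varepsilon<a_*$. On an interval $[t',t'']$ of the subdivision, cut off at $t^*$, let
\[
w=\int_{t'}^\cdot(\beta_1-\beta_2),\qquad z=y_1-y_2-bw,\qquad \psi=Cz,
\]
so that $S_1-S_2=\psi-aw$. We claim that
\begin{equation}\label{scalar}
|w(t)|\le\Big(\max_{[t',t]}|\psi|+2\varepsilon\Big)\Big/a_* .
\end{equation}

In case (I), $\beta_1=\beta_2$ and $w=0$.

In case (II), $w'>0$ implies $\beta_1>0$ and $\beta_2<1$. Then $S_1\ge-\varepsilon$ and $S_2\le\varepsilon$, so $aw\le\psi+2\varepsilon$. Hence $w$ cannot rise above the bound in \eqref{scalar}. The same argument applies to $-w$.

In case (III) we may assume $a_1,a_2\ge2a_*$, so that $S_i'\ge a_*$. Let $\zeta$ be the first time in the interval at which $\max(S_1,S_2)\ge-\varepsilon$. Before $\zeta$, or throughout if there is no such time, $\beta_1=\beta_2=0$. Thus $w(\zeta)=0$, and both $S_i(\zeta)$ are at least $-\varepsilon-|\psi(\zeta)|$. After a further time $(|\psi(\zeta)|+2\varepsilon)/a_*$ both $S_i$ exceed $\varepsilon$, and $\beta_1=\beta_2=1$. Since $|w'|\le1$, \eqref{scalar} follows.

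Finally,
\[
z(t)=y_1(t')-y_2(t')+\int_{t'}^t(p_1-p_2)\,dr+\int_{t'}^t\big[Az+(Ab-b')w\big]dr .
\]
Apply \eqref{scalar} and Gronwall's inequality on the successive intervals, whose number is fixed.
\end{proof}

\emph{Proof of i).} Let $(\tilde x,\tilde\alpha)$ be a solution for $v$, and put $\tilde y=\tilde x-x$. Then $(\tilde y,\tilde\alpha)$ solves \eqref{pert} with
\[
p=f_1(\tilde x,v)-f_1(x,u)+\tilde\alpha\,[b(\tilde x,v)-b(x,u)]-A\tilde y,\qquad |p|\le K(|\tilde y|+|v-u|).
\]
Since $h(\tilde x)=s+C\tilde y+O(|\tilde y|^2)$, on $[t_0,t]$ we can take $\varepsilon=KY(t)^2$, where $Y(t)=\max_{[t_0,t]}|\tilde y|$. Compare this solution with the solution $(0,\alpha)$, which has $p=0$. As long as $Y(t)$ and $\|v-u\|_\infty$ are below a small constant $\delta'$, the lemma gives
\[
Y(t)+\Big|\int_{t_0}^t(\tilde\alpha-\alpha)\Big|\le K\Big(\int_{t_0}^tY\,dr+\|v-u\|_\infty+Y(t)^2\Big).
\]
For small $\delta'$ the last term is absorbed by the left side, and Gronwall's inequality bounds the left side by $K\|v-u\|_\infty$. If $\|v-u\|_\infty$ is small enough, $Y$ therefore never reaches $\delta'$, and the estimate holds on $T$. Otherwise it follows from boundedness. Taking $v=u$ gives uniqueness.

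\emph{Proof of ii).} The left side of \eqref{unif} is uniformly bounded, and $\|d\|_\infty\le K\|d\|_{1,2}$. We may therefore assume that $\tau\|d\|_\infty+\varepsilon$ is below a fixed small constant. Comparison with $(0,\alpha)$ and the same continuation argument give
\begin{equation}\label{small}
\|y\|_\infty+\Big\|\int_{t_0}^\cdot(\beta-\alpha)\Big\|_\infty\le K(\tau\|d\|_\infty+\varepsilon).
\end{equation}
Take $v=u+\tau d$ in the proof of i). The lemma now applies to $\tilde y$ and $y$, with tolerance $\varepsilon+K\tau^2\|d\|_\infty^2$. It remains to estimate the primitive of $p-\tau Bd$.

Let $w=\int_{t_0}^\cdot(\tilde\alpha-\alpha)$ and $z=\tilde y-bw$. On each cell $z'=A\tilde y+p-b'w$, so i) gives $|w|+|z|+|z'|\le K\tau\|d\|_\infty$. By Taylor's formula,
\begin{equation}\label{rem}
p-\tau Bd=w'(b_x\tilde y+\tau b_ud)+R=w'k_1+\tfrac12(w^2)'k_2+R,
\end{equation}
where $k_1=b_xz+\tau b_ud$, $k_2=b_xb$, and $R=o(\tau)$ uniformly in $u$, $d$ and $t$.

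Suppose first that the derivatives of $f_1,f_2$ are locally Lipschitz. Then $|R|\le K\tau^2\|d\|_\infty^2$. On each cell $\|k_1\|_\infty+\|k_1'\|_{L^1}\le K\tau\|d\|_{1,2}$ and $|k_2|+|k_2'|\le K$. Integration by parts on each cell bounds the primitive of \eqref{rem} by $K\tau^2\|d\|_{1,2}^2$.

In general, the functions $k_1/\tau$ and $k_2$ are bounded and equicontinuous on cells, uniformly in $u,d,\tau$. Replace them by step functions with $O(\tau^{-1/2})$ steps of length at most $\sqrt\tau$. Since $|w'|\le1$ and $|(w^2)'|\le K\tau$, this changes the primitive by $o(\tau)$, uniformly. After the replacement each step contributes $O(\tau^2)$, because $w=O(\tau)$. The total is $o(\tau)+O(\tau^{3/2})$, which proves \eqref{unif}. \qed

\section{Proof of Proposition \ref{steps}}\label{appB}

(i) Let $K$ be the constant in \eqref{est}, and let $\bar M>0$ bound $M$ on $\U$. Fix $\theta_0>0$ with $\theta_0q\le1$, $\theta_0\bar M\le1$ and $\omega(\theta_0\bar M)\le q/4$. Put $\theta=\theta_0\tau M(u)$.

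Suppose that $K\delta^2>q\theta/4$. Since $\delta\le\tau$, we get $M(u)\le4K\delta/(q\theta_0)$. As $\sigma_{c,\tau}(u)\le0$, the assertion holds for $c\ge4K/(q\theta_0)$.

Suppose now that $K\delta^2\le q\theta/4$. Since $q\theta\le M(u)$, Lemma \ref{viol} gives $d\in\U-u$ with $M(u+\theta d)\le M(u)-q\theta$. In the subproblem take the direction $\theta_0M(u)d\in\U-u$, with any feasible $\beta$. The perturbation in \eqref{mod} is then $\theta d$, so \eqref{est} applies with $(\theta,d)$, and its right side is at most $q\theta/2$. Hence $M(u;y(t_f))\le M(u)-q\theta/2$. Since $F_0$ is Lipschitz, also $\phi_xy(t_f)\le K_1\theta$ for a constant $K_1$. Therefore
\begin{equation}\label{pen}
\sigma_{c,\tau}(u)\le\theta_0M(u)\big(K_1+\tfrac12D_0^2-\tfrac12cq\big),
\end{equation}
which is at most $-M(u)/c$ for all $c$ above a fixed bound.

(ii) Write $\sigma=\sigma_{c,\tau}(u)$. If $\sigma=0$, then $d=0$ and \eqref{arm} holds. If $\sigma<0$, then $\Phi_c(u;y(t_f))\le\tau\sigma$ at the minimizer. By \eqref{est} and $\Delta\le\tau^2$,
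\[
F_c(u+\tau d)-F_c(u)\le\tau\sigma+\tau\omega_c(\tau).
\]
If the left side exceeds $\gamma\tau\sigma$, then $(1-\gamma)|\sigma|<\omega_c(\tau)$.

(iii) In the variable $\tilde d=\tau d$, the number $\tau\sigma_{c,\tau}(u)$ is the smaller of $0$ and the minimum of $\Phi_c+\|\tilde d\|_{1,2}^2/(2\tau)$ over the feasible points with $\tilde d\in\tau(\U-u)$. As $\tau$ grows, the feasible set grows and the objective decreases. \qed

\section{Proof of Theorem \ref{main}}\label{appC}

i) Every value of $\tau$ tried in iteration $k$ is at least $\delta_k$. By Proposition \ref{steps} (i), $c$ never exceeds $\max(c^0,\kappa\bar c)$. So each iteration is finite, and $c$ is increased only finitely often.

From now on $k$ is so large that $c$ no longer changes. Write $\sigma_k(\tau)=\sigma_{c,\tau}(u_k)$, computed on the mesh of iteration $k$, and $G_k=F_c(u_k)-F_c(u_{k+1})\ge0$. Since $F_c$ is bounded below, $\sum_kG_k<\infty$. If $\tau_k$ is accepted, then \eqref{arm} and Proposition \ref{steps} (iii) give
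\begin{equation}\label{gain}
G_k\ge\gamma\tau_k|\sigma_k|\ge\gamma\tau|\sigma_k(\tau)|\qquad\text{for } \delta_k\le\tau\le\tau_k .
\end{equation}
We also use the following alternative. If $\tau$ is a power of $\eta$ in $[\delta_k,1]$, then in iteration $k$ either $\tau$ is tried and rejected, or some $\tau_k\ge\tau$ is accepted.

ii) Suppose that $|\sigma_k|\ge\vartheta>0$ along a subsequence. If $\tau_k$ is rejected, then $\tau_k<\delta_k/\eta$, and Proposition \ref{steps} (ii) excludes this for large $k$ in the subsequence. So $\tau_k$ is accepted, and \eqref{gain} gives $\tau_k\to0$. Then the preceding value $\tau_k/\eta$ was rejected. Parts (iii) and (ii) of the proposition give
\[
\eta\vartheta\le|\sigma_k(\tau_k/\eta)|<\omega_c(\tau_k/\eta)/(1-\gamma)\to0,
\]
a contradiction. Thus $\sigma_k\to0$. By \eqref{test}, $M(u_k)\le c(|\sigma_k|+\delta_k)\to0$.

iii) Accumulation points exist because $\U$ is compact. Let $u_k\to\bar u$ along a subsequence. By ii), $M(\bar u)=0$. Suppose that $DF_c(\bar u;v-\bar u)<0$ for some $v\in\U$. Choose $\theta\in(0,1]$ and $\vartheta>0$ such that
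\[
\theta\,DF_c(\bar u;v-\bar u)+\tfrac12\theta^2D_0^2=-3\vartheta .
\]
For fixed $\tau$, use the direction $\theta(v-u_k)$ in the subproblem. By \eqref{est} and the continuity of $F_c$, along the subsequence
\[
\limsup_k\sigma_k(\tau)\le\frac{F_c(\bar u+\tau\theta(v-\bar u))-F_c(\bar u)}{\tau}+\tfrac12\theta^2D_0^2+\omega_c(\tau).
\]
Fix a power $\tau$ of $\eta$ so small that the right side is at most $-2\vartheta$ and $\omega_c(\tau)\le(1-\gamma)\vartheta$. For large $k$ in the subsequence, $\delta_k\le\tau$ and $\sigma_k(\tau)\le-\vartheta$. By Proposition \ref{steps} (ii), $\tau$ cannot be rejected. So some $\tau_k\ge\tau$ is accepted, and $G_k\ge\gamma\tau\vartheta$ by \eqref{gain}. This contradicts $G_k\to0$ and proves \eqref{stat}.

At the feasible point $\bar u$, with $y=DX(\bar u;d)$,
\[
DF_c(\bar u;d)=\phi_xy+c\max\Big[0,\ \max_{i\in E}|(g_i^1)_xy|,\ \max_{j\in I(\bar u)}(g_j^2)_xy\Big].
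\]
The second term vanishes for the directions considered in (NC), so (NC) follows.

iv) Under the additional assumptions, the last statement of Theorem \ref{approx} improves \eqref{est} to
\[
|F_c(u_k+\tau d)-F_c(u_k)-\Phi_c(u_k;y(t_f))|\le K_c\big(\tau^2\|d\|_{1,2}^2+\delta_k^2\big).
\]
Let $\bar\tau\le1$ be a power of $\eta$ with $K_c\bar\tau\le\frac12$, and let $k$ be so large that $\delta_k\le\bar\tau$. Applying the estimate to an arbitrary direction gives
\[
\Theta(u_k)\le|\sigma_k(\bar\tau)|+K_c\delta_k^2/\bar\tau .
\]
For the direction $d$ computed from ${\bf P}_{c,\bar\tau}(u_k)$ it gives
\[
F_c(u_k+\bar\tau d)-F_c(u_k)\le\bar\tau\sigma_k(\bar\tau)+K_c\delta_k^2 .
\]

If $\bar\tau$ is tried and rejected, the last inequality yields $(1-\gamma)\bar\tau|\sigma_k(\bar\tau)|\le K_c\delta_k^2$, and \eqref{test} yields $M(u_k)\le c(|\sigma_k(\bar\tau)|+\delta_k)$. Otherwise some $\tau_k\ge\bar\tau$ is accepted. Then \eqref{gain} bounds both $|\sigma_k(\bar\tau)|$ and $|\sigma_k|$ by $G_k/(\gamma\bar\tau)$, and $M(u_k)\le c(|\sigma_k|+\delta_k)$. In both cases
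\[
\Theta(u_k)+M(u_k)\le{\rm const}\cdot(G_k+\delta_k),
\]
and the right side is summable. \qed

\section{Proof of Proposition \ref{deriv}}\label{appD}

We begin with two observations, which are also used elsewhere.

\emph{The limit argument.} On an interval $[t',t'']$ of a cell, let $z_k$ solve the differential equation in \eqref{lin} with uniformly bounded inputs $w_k$ and with $d_k\to d$ uniformly. Suppose that $z_k(t')$ converges. Then the $z_k$ are uniformly bounded and Lipschitz. Suppose also that, along every subsequence on which $z_k\to z$ uniformly, $w_k\to\Gamma(Cz)$ a.e.\ and at $t''$, where $\Gamma$ satisfies \eqref{causal}. Every such $z$ solves \eqref{lin}, so it is unique. Hence $z_k(t'')+b(t'')w_k(t'')\to y(t'')$ for the whole sequence. The argument remains valid if the coefficients depend on $k$, provided that $b,C$ converge uniformly and $A,B,b'$ converge weakly$^*$ in $L^\infty$.

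\emph{The relay after an arrival.} Consider pairs $(S_k,\beta_k)$ on a cell such that, uniformly,
\begin{equation}\label{pairs}
S_k\to s,\qquad S_k'=a_1-a\beta_k+o(1),\qquad \beta_k\in H(S_k).
\end{equation}
Let $t$ be a contact, and let $S_k(\zeta_k)=0$ with $\zeta_k\to t$. Then, a.e.\ on any intervals $[\zeta_k,\zeta_k']$ with $\zeta_k'\to t$,
\begin{equation}\label{after}
\beta_k=\beta^*+o(1),\qquad \beta^*=[a_1(t)]_+/\rho(t)=1-[-a_2(t)]_+/\rho(t).
\end{equation}
To see this, assume by the symmetry that $a_2(t)<0$. Then $S_k\le0$ after $\zeta_k$. If $a_1(t)<0$, then $S_k$ is strictly decreasing and $\beta_k=0$. If $a_1(t)\ge0$, then $\beta_k=a_1/a+o(1)$ a.e.\ on $\{S_k=0\}$. The set where $S_k<0$ is empty if $a_1(t)>0$, and on it $\beta_k=0=\beta^*$ if $a_1(t)=0$.

\medskip
Now let $(\tau y_\tau,\beta_\tau)$ solve \eqref{mod}--\eqref{rel} with $\varepsilon=0$, and let $\tau\to0$ along any sequence. By Theorem \ref{approx} it suffices to find the limit of $y_\tau(t_f)$. We proceed piece by piece, and by the symmetry we consider a lower piece. Put
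\[
w_\tau=\tau^{-1}\int_{t'}^\cdot(\beta_\tau-\alpha),\quad z_\tau=y_\tau-bw_\tau,\quad \psi_\tau=Cz_\tau,\quad S_\tau=s+\tau(\psi_\tau-aw_\tau).
\]
By \eqref{small}, $y_\tau$ and $w_\tau$ are bounded. The function $z_\tau$ solves the differential equation in \eqref{lin}, and $(S_\tau,\beta_\tau)$ satisfies \eqref{pairs} by \eqref{Sp}. By the limit argument it is enough to show that $\psi_\tau\to\psi$ uniformly implies $w_\tau(t)\to\Gamma\psi(t)$ for $t\in(t',t'']$.

\emph{Type (F).} Here $\alpha=0$ a.e., and for small $\tau$ we have $\beta_\tau=0$ outside any given neighborhood of those end points which are contacts.

If $t'\in Z$, then $a_1(t')<0$, and (A3) gives $a_2(t')=-\rho(t')<0$. So $S_\tau$ decreases strictly near $t'$, starting from $\tau\psi_\tau(t')$. It is positive for a time $\tau[\psi(t')]_+/\rho(t')+o(\tau)$. Hence $w_\tau\to w^\circ$ on $(t',t'')$.

If $t''\in Z$, put $e=\psi(t'')-a(t'')w^\circ$. Near $t''$, up to the first zero of $S_\tau$ there, $w_\tau=w^\circ+o(1)$. If $S_\tau$ has no such zero along a subsequence, then $e\le0$ and $w_\tau(t'')\to w^\circ$. If it has a first zero $\zeta_\tau$, then $\zeta_\tau\to t''$ and
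\[
0=-(a_1(t'')+o(1))(t''-\zeta_\tau)+\tau(e+o(1)).
\]
So $e\ge0$ and $t''-\zeta_\tau=\tau e/a_1(t'')+o(\tau)$. By \eqref{after}, $w_\tau(t'')\to w^\circ+e/\rho(t'')$. Both cases agree with \eqref{GF}.

\emph{Type (R).} We use Skorokhod's reflection formula: if $W\ge\Psi$ are continuous on $[\zeta,t]$, and $W$ is nondecreasing and grows only where $W=\Psi$, then $W(t)=\max(W(\zeta),\max_{[\zeta,t]}\Psi)$. Put
\[
W=\int_{t'}^\cdot\alpha,\qquad \Psi=W+s/a,\qquad W_\tau=W+\tau w_\tau,\qquad \Psi_\tau=\Psi+\tau\psi_\tau/a .
\]
Then $s=a(\Psi-W)\le0$, so $W(t)=\max(0,\max_{[t',t]}\Psi)$. Similarly, $S_\tau=a(\Psi_\tau-W_\tau)$ and $W_\tau'=\beta_\tau$. We claim that for fixed $t>t'$
\begin{equation}\label{sko}
W_\tau(t)=\max\Big(0,\max_{[t',t]}\Psi_\tau\Big)+o(\tau).
\end{equation}

Since $a_2<0$, the function $S_\tau$ decreases at a rate bounded away from zero wherever it is positive. If $S_\tau(t')\le0$, then $S_\tau\le0$ on the piece, and \eqref{sko} holds with no error term. If $S_\tau(t')>0$ for arbitrarily small $\tau$, then $t'\in Z$, so $a_1(t')\ge0$. For such $\tau$ the function $S_\tau$ vanishes at a time $\zeta_\tau=t'+O(\tau)$ and is nonpositive afterwards. Thus $W_\tau(t)=\max_{[\zeta_\tau,t]}\Psi_\tau\ge0$. On $[t',\zeta_\tau]$ we have
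\[
\Psi_\tau'=a_1/a-sa'/a^2+O(\tau)\ge-o(1),
\]
so $\Psi_\tau\le\Psi_\tau(\zeta_\tau)+o(\tau)$ there. This proves \eqref{sko}.

By Danskin's formula, the directional derivative of the maximum of a continuous function on a compact set is the maximum of the direction over the set of maximizers. For $r\in[t',t]$, we have $\Psi(r)=W(t)$ exactly when $s(r)=0$ and $W(r)=W(t)$. The entry $0$ attains the maximum exactly when $W(t)=0$. Hence $w_\tau(t)=(W_\tau(t)-W(t))/\tau$ tends to \eqref{GR}. \qed

\section{Proof of Proposition \ref{strict}}\label{appE}

Let $(\tau_ky_k,\beta_k)$ solve \eqref{mod}--\eqref{rel} along $u_k$, for the perturbation $\tau_kd_k$ and $\varepsilon=0$. By Theorem \ref{approx} it suffices to find the limit of $y_k(t_f)$. Quantities along $u_k$ carry the superscript $k$. By Theorem \ref{approx} i), $\alpha^k\to\alpha$ weakly$^*$. So the coefficients converge as required in the limit argument of Appendix \ref{appD}.

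We proceed cell by cell. The induction hypothesis is that $y_k(t_{j-1})$ tends to a bounded linear function $y(t_{j-1})$ of $d$, and that $Cy(t_{j-1})=0$ if $t_{j-1}\in Z$. It holds at $t_0$. On $[t_{j-1},t_j]$ put
\[
w_k=\tau_k^{-1}\int_{t_{j-1}}^\cdot(\beta_k-\alpha^k),\qquad \psi_k=C^k(y_k-b^kw_k),\qquad S_k=s^k+\tau_k(\psi_k-a^kw_k),
\]
and pass to a subsequence on which $y_k-b^kw_k$ converges uniformly, so that $\psi_k\to\psi$. The $w_k$ are bounded by \eqref{small}. Both $(s^k,\alpha^k)$ and $(S_k,\beta_k)$ satisfy \eqref{pairs}, and $\beta_k\to\alpha$ weakly$^*$. Since $H$ is monotone, $w_k'(\psi_k-a^kw_k)\ge0$. Therefore:
\begin{itemize}
\item[($*$)] if $a^k>0$ on $[r,r']$, then $w_k(r')$ lies in the convex hull of $w_k(r)$ and the values of $\psi_k/a^k$ on $[r,r']$.
\end{itemize}

We claim that at every contact $t$ interior to the cell
\begin{equation}\label{salt}
\lim_{\delta\downarrow0}\limsup_k\Big|w_k(t+\delta)-w_k(t-\delta)-\frac{\psi(t)-a(t)w_k(t-\delta)}{\rho(t)}\Big|=0 .
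\end{equation}
By the symmetry assume $a_2(t)<0$. As in Section \ref{secAdj}, there are two cases.

\emph{Case 1: $s>0$ just before $t$.} Fix a small $\delta$. The first zeros of $s^k$ and $S_k$ after $t-\delta$ tend to $t$, and $w_k$ is constant up to the earlier one. At that time $S_k-s^k=\tau_ke_k$, where $e_k=\psi(t)-a(t)w_k(t-\delta)+o(1)$. The later zero follows after a time $\tau_k|e_k|/|a_2(t)|+o(\tau_k)$. In between, one relay equals $1$, and by \eqref{after} the other equals $1-|a_2(t)|/\rho(t)+o(1)$. So $w_k$ changes by $e_k/\rho(t)+o(1)$.

If $a_1(t)<0$, both relays then vanish up to $t+\delta$. If $a_1(t)\ge0$, then $\rho(t)=a(t)$, the new value of $w_k$ is $\psi(t)/a(t)+o(1)$, and ($*$) applies up to $t+\delta$. Either way \eqref{salt} follows.

\emph{Case 2: $s\le0$ near $t$.} Now $\rho(t)=a(t)>0$. Fix a small $\delta$. The functions $s^k$ and $S_k$ are at most $o(1)$ at $t-2\delta$, and they decrease at a rate bounded away from zero wherever they are positive. So both are nonpositive on $[t-\delta,t+\delta]$ for large $k$.

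The contact is not critical, so $\int_{t-\delta}^{t+\delta}\alpha>0$. The same holds for $\alpha^k$ and $\beta_k$ when $k$ is large. Hence each of $s^k$, $S_k$ has a zero in this interval. The difference $S_k-s^k$ is nonnegative at a zero of $S_k$ and nonpositive at a zero of $s^k$, so it vanishes at some point of the interval. At that point $w_k=\psi_k/a^k$, and ($*$) gives \eqref{salt}.

Next, let $t\in(t_{j-1},t_j]$ be a contact such that $\alpha$ is neither a.e.\ $0$ nor a.e.\ $1$ on any left neighborhood of $t$. Then Case 1 cannot occur, and the argument of Case 2 on $[t-\delta,t]$ gives
\begin{equation}\label{left}
w_k(t)\to\psi(t)/a(t).
\end{equation}
As there are no critical contacts, this covers $t_j$ if $t_j\in Z$. Every contact in $(t_{j-1},t_j)$ which it does not cover is the right end of a maximal interval on which $\alpha$ is a.e.\ $0$ or a.e.\ $1$. There are only countably many such points.

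Finally, let $t\notin Z$. If no contact of the cell precedes $t$, then $w_k(t)=0$ for large $k$. Otherwise let $\ell$ be the last such contact. For each small $\delta$ and large $k$, the function $w_k$ is constant on $[\ell+\delta,t]$. There are three possibilities.
\begin{itemize}
\item If $\ell=t_{j-1}$, then $\psi(\ell)=0$ by the induction hypothesis. Estimate \eqref{scalar} along $u_k$ gives $|w_k(\ell+\delta)|\le\max_{[\ell,\ell+\delta]}|\psi_k|/a_*$. Hence $w_k(t)\to0$.
\item If $\ell>t_{j-1}$ is not a crossing, then \eqref{salt} gives $w_k(t)\to\psi(\ell)/a(\ell)$.
\item If $\ell>t_{j-1}$ is a crossing, then $\ell-\delta\notin Z$. By induction over the finitely many crossings, $w_k(\ell-\delta)$ has a limit $w^-$, which does not depend on small $\delta$. Then \eqref{salt} gives $w_k(t)\to w^-+(\psi(\ell)-a(\ell)w^-)/\rho(\ell)$.
\end{itemize}
Thus $w_k$ converges, a.e.\ and at $t_j$, to the image of $\psi$ under a linear operator which depends only on $u$ and satisfies \eqref{causal}. By the limit argument, $y_k(t_j)$ tends to a bounded linear function of $d$. If $t_j\in Z$, then \eqref{left} gives $Cy(t_j)=0$. This completes the induction. \qed

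\end{document}
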